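# How fast can common jumps of price and volatility be measured?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Itô semimartingale $X$ with volatility $c$ is observed on a fixed interval with mesh $\Delta_n\to0$. We study the estimators of $\sum_sF(\Delta X_s,c_{s-},c_s)$ on which Jacod and Todorov built their tests for common jumps, allowing the sum to have infinitely many terms. We prove both of their central limit theorems in functional form, for a larger class of functions $F$ and a larger range of rates. Minimax lower bounds show that the new range cannot be enlarged, except possibly by logarithmic factors. For the usual measures of co-jumping no logarithm is lost: with semimartingale volatility and jump activity $r<2$, the error is of the optimal order $\Delta_n^{1/4}\vee\Delta_n^{1-r/2}$. We deduce a test that works at this rate, uses jumps of all sizes and has a prescribed asymptotic level.

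## 1. Introduction

When the price of an asset jumps, its volatility may jump with it, and then the two risks cannot be hedged separately. Jacod and Todorov [10] measure this phenomenon, for a log-price $X$ with volatility $c$, through the sums
$$U(F)_t=\sum_{s\le t}F(\Delta X_s,c_{s-},c_s)1_{\{\Delta X_s\ne0\}}.$$
They detect the jumps with a threshold $u_n\asymp\Delta_n^\varpi$ and estimate $c$ from $k_n\asymp\Delta_n^{-\rho}$ increments on each side of every detected jump. Their main result, Theorem 3.2 in [10], is a central limit theorem (CLT) with rate $\sqrt{k_n}$. Their Theorem 3.3 is a second CLT, with rate $k_n$, which applies when there is no common jump.

These results are restrictive when infinitely many jumps contribute. Let $r$ be the jump activity and $v$ the smoothness of $c$, and let $F$ be of order $|x|^p$ for small $x$. The first CLT then requires
$$p>1+\frac r2,\qquad \varpi<\frac1{2r},\qquad \rho<2\varpi(p\wedge2-r)\wedge\frac{2p-2-r}{r}\wedge\frac{2v}{1+2v}.\tag{1.1}$$
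It is proved at a fixed time only, and functional convergence is left as a conjecture.

We prove functional convergence, with (1.1) replaced by
$$p>r,\qquad \rho\le2\varpi(p\wedge2-r)\wedge\frac{2v}{1+2v}.$$
The endpoint $\rho=2v/(1+2v)$ is covered when $c$ is a semimartingale. The conditions are weaker still when $F(x,y,y)=0$, which is the relevant case for common jumps. We extend the second CLT in the same way, and we prove that each remaining restriction on the exponent binds every estimator.

As an illustration, let $c$ be an Itô semimartingale with càdlàg diffusion coefficients. Take $F(x,y,z)=x^2g(z-y)$, with $g$ smooth and $g(0)=g'(0)=0$, as recommended in [10]. The admissible exponents are as follows.

| | First CLT | Second CLT |
|---|---|---|
| Jacod and Todorov [10] | $\rho<\frac12\wedge\frac{2-r}{r}$ | $\rho<\frac12\wedge\frac{2-r}{2}$ |
| This paper, same statistic | $\rho\le\frac12$ and $\rho<2-r$ | $\rho\le\frac12$ and $\rho<2-r$ |
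| This paper, modified local estimator | $\rho\le\frac12\wedge(2-r)$ | $\rho\le\frac12\wedge(2-r)$ |

The gain comes from the treatment of the small jumps. The proof in [10] works on the event that no sampling interval contains two jumps above a certain size. We allow a bounded number of such jumps and attribute the increment to the largest one. Every error is then attached to a jump time and can be summed by the compensation formula.

The functionals $U(F)$ were used further in [6, 7]. The discontinuous leverage effect $\sum\Delta X_s\Delta c_s$ is studied in [1], and noisy observations are treated in [2, 3]. As far as we know, the limit theorems in this literature concern jumps above a fixed size or jumps of low activity, and (1.1) has not been weakened for general $F$.

More is known about estimating $c$ at a single time. The classical rate-optimal CLT requires $r<4/3$ [8, Theorem 13.3.3]. Higher activity is handled in [4, 12] for stable-like jumps, whose structure even allows debiasing beyond $r=3/2$. We assume no such structure. Our modified local estimator is the characteristic-function estimator of [9, 11, 12].

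The exponent $1-r/2$ in our lower bound originates with Jacod and Reiß [9]. Liu [13], who treats the continuous leverage and the volatility of volatility, found that jumps reacting to the price within a sampling interval can imitate Gaussian variance exactly. We use this idea, through an explicit martingale with Gaussian marginals in the spirit of [5].

Section 2 states the assumptions. Section 3 contains the limit theorems and the lower bounds, and Section 4 applies them to testing. Section 5 concludes, and all proofs are in Section 6.

## 2. Setting and assumptions

Fix $r\in(0,2)$, $r'\in[0,r]$ and $v\in(0,1]$. We first describe bounded models,
$$X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sqrt{c_s}\,dW_s+\int_0^t\!\!\int_E\delta(s,e)(\mu-\nu)(ds,de).$$
Here $W$ is a Brownian motion, $\mu$ is a Poisson random measure with compensator $\nu=ds\otimes\lambda(de)$, and $\delta$ is predictable. The class $\mathcal P(C)$ consists of the pairs $(X,c)$ for which there are nonrandom functions $\gamma>0$ and $\hat\gamma\ge0$ on $E$ such that:

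(a) $|b|\le C$, and $c$ is càdlàg and adapted with $1/C\le c\le C$;

(b) $|\delta(s,e)|\le\gamma(e)\le C$ and $\int\gamma^r\,d\lambda\le C$;

(c) $\mathbb E(\sup_{s'\le s}|c_{S+s'}-c_S|^{1/v}\mid\mathcal F_S)\le Cs$ for all $s\le1$ and all finite stopping times $S$;

(d) $|\Delta c_S|\le\hat\gamma(e)$ at every atom $(S,e)$ of $\mu$, and $\int\gamma^{r'}\hat\gamma\,d\lambda\le C$.

The index $r'$ measures the activity of the common jumps. The choice $r'=r$ is no restriction.

When $v=1/2$, the subclass $\mathcal P^*(C)$ consists of the models in which
$$c_t=c_0+\int_0^t\tilde b_s\,ds+\int_0^t\tilde\sigma_s\cdot d\mathbf W_s+\int_0^t\!\!\int\tilde\delta(s,e)(\tilde\mu-\tilde\nu)(ds,de).$$
Here $\mathbf W=(W,W')$ is a planar Brownian motion, $\tilde b$ is bounded, and $\tilde\sigma$ is bounded and càdlàg. The Poisson measure $\tilde\mu$ may share atoms with $\mu$, and $|\tilde\delta(s,e)|\le\tilde\gamma(e)$ for a nonrandom function $\tilde\gamma$ that is square integrable for its intensity. We put $\tilde c=|\tilde\sigma|^2$.

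**Assumption (A).** There are stopping times $\tau_l\uparrow\infty$ such that $(X,c)$ coincides on $[0,\tau_l)$ with a member of some $\mathcal P(C_l)$, defined on the same filtered space.

**Assumption (A\*).** The same holds with $\mathcal P^*(C_l)$.

We say that $X$ has *finite activity* if these models can be chosen with $\lambda(E)<\infty$.

Assumptions (H-$r$) and (K-$v$) of [10] imply (A), with
$$r'=r(1-\bar v),\qquad \bar v=v\vee\tfrac12 .$$
Indeed, the localization in [10, Sections 8.1 and 8.2] gives (a)–(c), together with $\int\hat\gamma^{1/\bar v}d\lambda<\infty$. Then (d) follows from Hölder's inequality.

## 3. Limit theorems for functionals of jumps and volatility

### 3.1. The statistics

Write $\Delta_i^nX=X_{i\Delta_n}-X_{(i-1)\Delta_n}$. We use one of two local estimators:
$$\text{(T)}\qquad \hat c(k)_i=\frac1{k\Delta_n}\sum_{l=i+1}^{i+k}(\Delta_l^nX)^21_{\{|\Delta_l^nX|\le u_n\}},$$
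$$\text{(C)}\qquad \hat c(k)_i=-\frac2{\theta^2}\log\Big(\frac1k\vee\frac1k\sum_{l=i+1}^{i+k}\cos\frac{\theta\Delta_l^nX}{\sqrt{\Delta_n}}\Big).$$
In (C), $\theta>0$ is fixed. If the estimator vanishes, we replace it by $1$. Version (T) is the one in [10]. Set
$$\bar u_n=u_n,\quad\Theta(y)=2y^2\quad\text{for (T)},\qquad\quad \bar u_n=\sqrt{\Delta_n},\quad\Theta(y)=\frac8{\theta^4}\sinh^2\frac{\theta^2y}2\quad\text{for (C)}.$$

For a Borel function $F$ on $\mathbb R\times(0,\infty)^2$, define
$$V(F,k)_t=\sum_{i=k+1}^{[t/\Delta_n]}F\big(\Delta_i^nX,\hat c(k)_{i-k-1},\hat c(k)_i\big)1_{\{|\Delta_i^nX|>u_n\}},\qquad U(F,k)_t=V(F,k)_{t-k\Delta_n}.$$
Thus $U(F,k)$ is the statistic of [10], and $V(F,k)$ records each term at the time of the jump. The tuning parameters satisfy
$$k_n\to\infty,\qquad u_n\to0,\qquad \frac{u_n^2}{\Delta_n\log(1/\Delta_n)}\to\infty,\tag{3.1}$$
$$\sqrt{k_n}\,(k_n\Delta_n)^v\to\beta\in[0,\infty),\qquad \sqrt{k_n}\,\bar u_n^{\,2-r}=O(1).\tag{3.2}$$

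Throughout Sections 3.2 and 4 we assume (A), (3.1) and (3.2), and also (A\*) if $\beta>0$. We let $R$ be an open set that almost surely contains every nonzero jump of $X$.

We speak of the *finite case* when $X$ has finite activity, or when $F(x,y,z)=0$ for all $x$ near $0$. Otherwise we need a condition on $F$ near $x=0$.

**Assumption (F-$p,q$).** We have $p>r$ and $q\ge r$, and $F$ is $C^1$ on $\{0<|x|<\varepsilon\}$ for some $\varepsilon>0$. For every compact $\mathcal K\subset(0,\infty)$ there is a constant $K$ such that, for $0<|x|<\varepsilon$, $y,z\in\mathcal K$ and $y',z'>0$,
$$|F(x,y,z)|+|xF_1'(x,y,z)|\le K\big(|x|^p+|x|^q|y-z|\big),\tag{3.3}$$
$$|F(x,y',z')-F(x,y,z)|\le K|x|^r\big(|y'-y|+|z'-z|\big).\tag{3.4}$$

The functions in [10, Theorem 3.2(ii)] satisfy this with $q=p$. For $F=|x|^qg(z-y)$ with $q\ge r$, $g$ Lipschitz and $C^1$, and $g(0)=0$, the number $p$ can be taken arbitrarily large.

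### 3.2. The central limit theorems

Let the stopping times $T_j$ exhaust the jumps of $X$, and write $c_{s+}=c_s$ and $\tilde c_{s+}=\tilde c_s$. On an extension of the space, take independent Brownian motions $B_j^\pm,B_j'^\pm$, independent of $\mathcal F$. For integers $w\ge1$ set
$$\kappa_j^\pm(w)=\frac1w\Big(\sqrt{\Theta(c_{T_j\pm})}\,B_j^\pm(w)+\beta\sqrt{\tilde c_{T_j\pm}}\int_0^wB_j'^\pm(s)\,ds\Big).$$
The second term is absent when $\beta=0$. The conditional variance of $\kappa_j^\pm(1)$ is $\Sigma_{T_j\pm}^2$, where
$$\Sigma_s^2=\Theta(c_s)+\beta^2\tilde c_s/3 .$$
The limit processes are
$$\mathcal U(w)_t=\sum_{T_j\le t}\big(F_2'\,\kappa_j^-(w)+F_3'\,\kappa_j^+(w)\big),\qquad \overline{\mathcal U}(w)_t=\frac12\sum_{T_j\le t}F_{22}''\,\big(\kappa_j^+(w)-\kappa_j^-(w)\big)^2 .$$
The sums run over $\Delta X_{T_j}\ne0$, and the derivatives are evaluated at $(\Delta X_{T_j},c_{T_j-},c_{T_j})$. Under the hypotheses below, the series converge absolutely.

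**Theorem 3.1.** *Let $F$ be $C^1$ on $R\times(0,\infty)^2$. Assume either the finite case, or (F-$p,q$) together with*
$$\sqrt{k_n}\,\big(u_n^{p-r}+u_n^{q-r'}\big)=O(1).\tag{3.5}$$
*Then the following hold jointly for any finite set of integers $w\ge1$.*

(i) *The processes $\sqrt{k_n}\big(V(F,wk_n)_t-U(F)_{\Delta_n[t/\Delta_n]}\big)$ converge stably in law to $\mathcal U(w)$, for the Skorokhod topology.*

(ii) *For fixed $t$, the variables $\sqrt{k_n}\big(U(F,wk_n)_t-U(F)_t\big)$ converge stably in law to $\mathcal U(w)_t$.*

Part (i) settles the functional convergence conjectured in [10]. The alignment of times in (i) is necessary, even in the finite case. Indeed, $U(F,k_n)$ registers a jump $k_n\Delta_n$ later than $U(F)$ does, so $\sqrt{k_n}(U(F,k_n)-U(F))$ has spikes of order $\sqrt{k_n}$.

The theorem also covers new functionals. For instance, $F=x(z-y)$ gives the discontinuous leverage effect. It violates (1.1) for every $r>0$, whereas Theorem 3.1 applies with $q=1$. Under (A\*) and $r<1$, we may take $r'=r/2$ and obtain the rate $\Delta_n^{-1/4}$ with all jumps included.

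For the second CLT, let $A$ be a Borel set whose boundary almost surely contains no nonzero jump of $X$. Let $\Omega_t^A$ be the set on which $\Delta c_s=0$ for all $s\le t$ such that $\Delta X_s\in A\setminus\{0\}$.

**Theorem 3.2.** *Suppose that $F(x,y,z)=0$ for $x\notin A$. Suppose that $F$ has first and second derivatives in $(y,z)$ which are continuous on $R\times(0,\infty)^2$, and that $F=F_2'=F_3'=0$ when $x\in R$ and $y=z$. Assume either the finite case, or all of the following for some $q\ge r$ and $\varepsilon>0$:*

- *$A$ contains $\{0<|x|<\varepsilon\}$;*
- *for every compact $\mathcal K\subset(0,\infty)$ there is a constant $K$ such that, for $|x|<\varepsilon$, $y,z>0$ and $y_0\in\mathcal K$,*
$$|F(x,y,z)|\le K|x|^q\big((y-y_0)^2+(z-y_0)^2\big);\tag{3.6}$$
- *$k_n^{1+r/q}\Delta_n=O(1)$ and, for version (T), $u_n^{4-r}=O(\Delta_n)$.*

*Then, in restriction to $\Omega_t^A$ and jointly in finitely many $w$, the processes $k_nV(F,wk_n)$ converge stably in law on $[0,t]$ to $\overline{\mathcal U}(w)$. Likewise, $k_nU(F,wk_n)_t$ converges stably in law to $\overline{\mathcal U}(w)_t$.*

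Apart from the mild condition on the boundary of $A$, this contains Theorem 3.3 of [10]. The requirement $\rho<\varpi(4-r)-1$ made there has disappeared. The barrier $\rho=1/2$ can also be crossed, when $v>1/2$, $q>r$ and $r<3/2$.

### 3.3. Optimality of the rates

Conditions (3.2) and (3.5) impose four restrictions on $k_n$. None of them can be avoided by changing the estimator.

**Theorem 3.3.** *Let $r'\le r(1-\bar v)$, $p>r$ and $q\ge r$.*

(i) *Let $F$ satisfy (F-$p,q$) for every $\varepsilon>0$. Use version (C) with $u_n=\sqrt{\Delta_n}\log(1/\Delta_n)$ and $k_n=[a_n^{-2}]$, where*
$$a_n=\Delta_n^{v/(1+2v)}+\Delta_n^{1-r/2}+u_n^{p-r}+u_n^{q-r'}.$$
*Then*
$$\lim_{M\to\infty}\limsup_n\sup_{\mathcal P(C)}\mathbb P\big(|U(F,k_n)_1-U(F)_1|>Ma_n\big)=0.$$

(ii) *If $C$ is large enough, there is $\kappa>0$ such that*
$$\liminf_n\ \inf_{\widehat U}\ \sup_{\mathcal P(C)}\mathbb P\big(|\widehat U-U(F)_1|\ge\kappa a_n'\big)\ge\tfrac18$$
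*in each of the two cases*
$$F=|x|^q(z-y),\quad a_n'=\Delta_n^{v/(1+2v)}+\Delta_n^{1-r/2}+\Delta_n^{(q-r')/2};\qquad\quad F=|x|^p,\quad a_n'=\Delta_n^{(p-r)/2}.$$
*The infimum is over all estimators based on the $X_{i\Delta_n}$ with $i\Delta_n\le1$.*

Hence the minimax exponent over the functions in (i) is
$$\frac v{1+2v}\wedge\frac{2-r}2\wedge\frac{p-r}2\wedge\frac{q-r'}2 .$$
The two bounds match up to constants when the last two terms are strictly larger than this minimum. In particular, the minimax rate for $F=x^2(z-y)$ is exactly $\Delta_n^{v/(1+2v)}\vee\Delta_n^{1-r/2}$, for every $r<2$. Theorem 3.1 gives a CLT at this rate under (A\*), and also under (A) alone when $1-r/2<v/(1+2v)$.

## 4. Construction of the tests

In this section we also assume that $k_n^2\Delta_n=O(1)$ and, for version (T), that $u_n^{4-r}=O(\Delta_n)$. We write $k=k_n$ and $\hat c_i=\hat c(k)_i$.

At the optimal rate, $\Sigma$ involves the volatility of volatility. We estimate it from differences between adjacent blocks, a device close to the observed asymptotic variance of [14]. Choose integers $L=L_n\to\infty$ with $L_nk_n\Delta_n\to0$, and set
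$$\widehat\Sigma_i^+=\frac{\sqrt{\pi k}}{2L}\sum_{l=1}^L|\hat c_{i+lk}-\hat c_{i+(l-1)k}|,\qquad \widehat\Sigma_i^-=\widehat\Sigma^+_{i-(L+1)k-1}.$$
Let $\sum'$ denote summation over those $i$ for which $|\Delta_i^nX|>u_n$ and $(L+1)k<i\le[t/\Delta_n]-(L+1)k$.

### 4.1. Testing the null hypothesis "no common jump"

Let $\Omega_t^j$ be the set on which $X$ and $c$ have a common jump in $(0,t]$. Let $\Omega_t^d$ be the set on which $X$ jumps in $(0,t]$, but never together with $c$. Put
$$\mathcal T_n={\sum}'(\Delta_i^nX)^2\,\frac{k(\hat c_i-\hat c_{i-k-1})^2}{\big((\widehat\Sigma_i^-)^2+(\widehat\Sigma_i^+)^2\big)\vee\big(\Theta(\hat c_{i-k-1})+\Theta(\hat c_i)\big)} .$$
As in [10], the critical value can be simulated. Let $z_n$ be the $(1-\alpha)$-quantile, given the data, of $\sum'(\Delta_i^nX)^2\mathcal N_i^2$, where the $\mathcal N_i$ are independent standard normal variables.

**Theorem 4.1.** *Let $H\in\mathcal F$ have positive probability. Then $\mathbb P(\mathcal T_n>z_n\mid H)$ tends to $\alpha$ if $H\subset\Omega_t^d$, and to $1$ if $H\subset\Omega_t^j$.*

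### 4.2. Confidence intervals

Set
$$\widehat B_n={\sum}'\big((F_2'\widehat\Sigma_i^-)^2+(F_3'\widehat\Sigma_i^+)^2\big).$$
The derivatives are evaluated at $(\Delta_i^nX,\hat c_{i-k-1},\hat c_i)$, and taken to be $0$ where they do not exist.

**Theorem 4.2.** *Assume the hypotheses of Theorem 3.1. Outside the finite case, assume also that $|F_2'|+|F_3'|\le K|x|^r$ for $0<|x|<\varepsilon$ and all $y,z$. Then, on the set where $\mathcal U(1)_t$ has positive conditional variance, $\sqrt{k_n/\widehat B_n}\,(U(F,k_n)_t-U(F)_t)$ converges stably in law to a standard normal variable independent of $\mathcal F$.*

## 5. Conclusion

The limit theory for functionals of price and volatility jumps holds up to the minimax exponent, and inference remains feasible at the optimal rate. Three questions are left open.

- A logarithmic gap remains when the undetected jumps determine the rate.
- As in [10], the dependence of $F$ on the volatility must carry a summable weight, as in (3.4).
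- When $\beta>0$ and $c$ is not a semimartingale, we obtain the rate but no limit law.

## 6. Proofs

### 6.1. Preliminaries

Fix $t$ and let $n$ be large. By localization we may assume that $(X,c)\in\mathcal P(C)$, and that $(X,c)\in\mathcal P^*(C)$ if $\beta>0$. The conditions involving $R$ and $A$ are then needed only on $\{\tau_l>t+1\}$.

We write $k=k_n$, $u=u_n$, $h=k\Delta_n$, $\hat c_i=\hat c(k)_i$ and $\mathbb E_i=\mathbb E(\cdot\mid\mathcal F_{i\Delta_n})$. We set $I_i=((i-1)\Delta_n,i\Delta_n]$, and $i(s)$ is the index with $s\in I_{i(s)}$. Constants $K$ and nonrandom sequences $\phi_n\to0$ may change from line to line.

Everything proved for $k$ also holds for $wk$. In Sections 6.1 and 6.2 we use only that the sequences in (3.2) are bounded.

From (3.1) and (3.2),
$$h\le h^v\le\frac K{\sqrt k},\qquad \Delta_nu^{-r}\le\Delta_n^{1-r/2}\le\frac K{\sqrt k},\qquad \Delta_n^v+\sqrt{\Delta_n}\le\frac{\phi_n}{\sqrt k}.\tag{6.1}$$
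From (a), (c) and Jensen's inequality, for all $a>0$,
$$\mathbb E\Big(\sup_{s'\le s}|c_{S+s'}-c_S|^a\Bigm|\mathcal F_S\Big)\le K_as^{(av)\wedge1}.\tag{6.2}$$

Let $\iota=(2-r)/96$. Call a jump of $X$ *visible* if its absolute size exceeds $\iota u$, and let $N_i$ be the number of visible jumps in $I_i$. Then $\Delta_i^nX$ is the sum of these jumps and of
$$\xi_i=d_i+x_i+y_i .$$
Here $x_i=\int_{I_i}\sqrt{c_s}\,dW_s$, the variable $y_i$ is the compensated sum of the other jumps, and $d_i$ is the remaining drift. By (b),
$$|d_i|\le K\Delta_n(1+u^{1-r}),\qquad \lambda(\gamma>\iota u)\le Ku^{-r}.\tag{6.3}$$

**Lemma 6.1.** *We have $\mathbb P(|\xi_i|>u/2\mid\mathcal F_{(i-1)\Delta_n})\le K\Delta_n^8$. There is an integer $N_0$, depending only on $r$, such that $\mathbb P(N_i>N_0)\le K\Delta_n^2$.*

*Proof.* By (6.3), $|d_i|\le u/6$. The conditional probability that $|x_i|>u/6$ is at most $2\exp(-u^2/(72C\Delta_n))$, which is $O(\Delta_n^8)$ by (3.1).

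For $y_i$ we use Bennett's inequality. A martingale started at $0$, with jumps bounded by $a$ and predictable quadratic variation bounded by $Q$, exceeds $x$ in absolute value with probability at most $2(3Q/(ax))^{x/a}$. Take $a=\iota u$, $x=u/6$ and $Q=K\Delta_nu^{2-r}$. The bound becomes $K(\Delta_nu^{-r})^{1/(6\iota)}\le K\Delta_n^8$.

Finally, $N_i$ is dominated by a Poisson variable with mean at most $K\Delta_n^{1-r/2}$. ∎

Let $\Omega_n$ be the event that $|\xi_i|\le u/2$ and $N_i\le N_0$ for all $i\le t/\Delta_n+1$. Then $\mathbb P(\Omega_n^c)\le K\Delta_n$.

In an interval containing visible jumps, the *leader* is the time of the one with largest absolute size, ties being resolved by taking the earliest. On $\Omega_n$, every interval with $|\Delta_i^nX|>u$ has a leader. Moreover, on $\Omega_n$ every leader $S$ satisfies
$$|\Delta^n_{i(S)}X|\le u/2+N_0|\Delta X_S|\le\Lambda|\Delta X_S|,\qquad \Lambda=N_0+\frac1{2\iota}.\tag{6.4}$$

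### 6.2. Estimates

Let $\Phi(y)=\exp(-\theta^2y/2)$, and define
$$\chi(y,g)=y(g^2-1)\quad\text{for (T)},\qquad \chi(y,g)=\frac{\cos(\theta\sqrt y\,g)-\Phi(y)}{\Phi'(y)}\quad\text{for (C)}.$$
If $G$ is standard normal, then $\chi(y,G)$ is centered with variance $\Theta(y)$. Put
$$G_l=\frac{\Delta_l^nW}{\sqrt{\Delta_n}},\qquad Z_i(y)=\frac1{\sqrt k}\sum_{l=i+1}^{i+k}\chi(y,G_l),\qquad \bar c_i=\frac1h\int_{i\Delta_n}^{i\Delta_n+h}c_s\,ds .$$

**Lemma 6.2.** *Uniformly in $i\ge0$:*

(i) $\mathbb E_i\big(|\sqrt k(\hat c_i-\bar c_i)-Z_i(c_{i\Delta_n})|\wedge1\big)\le\phi_n$;

(ii) $\mathbb E_i|\hat c_i-c_{i\Delta_n}|\le K/\sqrt k$;

(iii) *$\mathbb E_i|\hat c_i-c_{i\Delta_n}|^a\le Kk^{-a/2}$ for $a\in(0,2]$, provided that $k^{1+a/2}\Delta_n=O(1)$ and, for version (T), $u^{4-r}=O(\Delta_n)$.*

*Proof.* Since $c\ge1/C$, replacing a zero estimator by $1$ affects only the constants, and we ignore it. Let $O_i=\sup_{s\le h}|c_{i\Delta_n+s}-c_{i\Delta_n}|$. By (6.1) and (6.2), $\mathbb E_iO_i\le K/\sqrt k$. Under the hypothesis of (iii), $\mathbb E_iO_i^a\le Kk^{-a/2}$.

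*Version (T).* Separating the cases $N_l=0$ and $N_l\ge1$, we get
$$(\Delta_l^nX)^21_{\{|\Delta_l^nX|\le u\}}=x_l^2+2x_ly_l+\varrho_l,$$
$$|\varrho_l|\le y_l^2+2|d_l||x_l+y_l|+d_l^2+u^2N_l+\xi_l^21_{\{|\xi_l|>u\}}.$$
Dominated convergence gives $\int(\gamma\wedge u)^2d\lambda\le\phi_nu^{2-r}$, since $r>0$. Hence
$$\mathbb E_{l-1}(y_l^2+u^2N_l)\le\phi_n\Delta_nu^{2-r}.$$
Also $|d_l|\le\phi_n\sqrt{\Delta_n/k}$, because $\Delta_nu^{1-r}=\sqrt{\Delta_n}\,(\sqrt{\Delta_n}/u)\,u^{2-r}$. The last term in the bound for $\varrho_l$ is handled by Lemma 6.1 and the Cauchy–Schwarz inequality. Using (3.2), we obtain
$$\mathbb E_{l-1}|\varrho_l|\le\phi_n\Delta_n/\sqrt k .$$
The Burkholder–Davis–Gundy inequality gives $\mathbb E_{l-1}(y_l^4+u^4N_l^2)\le K(\Delta_n^2+\Delta_nu^{4-r})$. So $\mathbb E_{l-1}\varrho_l^2\le K\Delta_n^2$ when $u^{4-r}=O(\Delta_n)$.

The variables $x_l$ and $y_l$ are increments of orthogonal martingales. Thus $x_ly_l$ is a martingale difference, and integration by parts gives $\mathbb E_{l-1}(x_ly_l)^2\le K\Delta_n^2u^{2-r}$.

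For $i<l\le i+k$, the variables
$$\varrho_l'=x_l^2-\int_{I_l}c_s\,ds-\Delta_n\chi(c_{i\Delta_n},G_l)$$
are also martingale differences. We have $\mathbb E_i|x_l-\sqrt{c_{i\Delta_n}}\Delta_l^nW|^4\le K\Delta_n^2\,\mathbb E_iO_i^4$, so $\mathbb E_i\varrho_l'^2\le\phi_n\Delta_n^2$.

Now
$$\sqrt k(\hat c_i-\bar c_i)-Z_i(c_{i\Delta_n})=\frac1{\sqrt k\,\Delta_n}\sum_{l=i+1}^{i+k}(\varrho_l'+2x_ly_l+\varrho_l).$$
The first two terms contribute at most $\phi_n$ in conditional $L^2$. The third contributes at most $\phi_n$ in conditional $L^1$. When $u^{4-r}=O(\Delta_n)$, it contributes at most $K$ in conditional $L^2$, as one sees by splitting off the conditional means. Since $|\bar c_i-c_{i\Delta_n}|\le O_i$, all three claims follow.

*Version (C).* Let $\omega=\theta/\sqrt{\Delta_n}$. Apply Itô's formula on $I_l$ to
$$\exp\big(-\tfrac12\omega^2c_{(l-1)\Delta_n}(l\Delta_n-s)\big)\cos\big(\omega(X_s-X_{(l-1)\Delta_n})\big).$$
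This gives
$$\big|\mathbb E_{l-1}\cos(\omega\Delta_l^nX)-\Phi(c_{(l-1)\Delta_n})\big|\le K\Big(\sqrt{\Delta_n}+\Delta_n^v+\Delta_n\int(\omega\gamma)^2\wedge(\omega\gamma)\,d\lambda\Big).$$
The last term is at most $K\sqrt{\Delta_n}$ if $r\le1$. If $r>1$, it is at most $\phi_n\Delta_n^{1-r/2}$ by dominated convergence. So the right side is at most $\phi_n/\sqrt k$.

Let $\Psi_i$ be the average of the cosines in (C), and put $m_l=\cos(\omega\Delta_l^nX)-\mathbb E_{l-1}\cos(\omega\Delta_l^nX)$. Then
$$\Big|\Psi_i-\frac1k\sum_l\Phi(c_{(l-1)\Delta_n})-\frac1k\sum_lm_l\Big|\le\frac{\phi_n}{\sqrt k}.\tag{6.5}$$
By the Azuma–Hoeffding inequality, the event $\{\Psi_i<\Phi(C)/2\}$ has conditional probability at most $\exp(-k/K)$. On this event $\hat c_i\le K\log k$. Outside it,
$$|\hat c_i-c_{i\Delta_n}|\le K|\Psi_i-\Phi(c_{i\Delta_n})|\le K\Big(O_i+\Big|\frac1k\sum_lm_l\Big|+\frac1{\sqrt k}\Big).$$
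This proves (ii) and (iii).

For (i), note that the compensated jump part of $\omega\Delta_l^nX$ has conditional moment of order $r\vee1$ at most $K\omega^{r\vee1}\Delta_n\to0$. Together with (6.2), this gives
$$\mathbb E_i\big((\omega\Delta_l^nX-\theta\sqrt{c_{i\Delta_n}}G_l)^2\wedge1\big)\le\phi_n .$$
So the martingale differences $m_l-\Phi'(c_{i\Delta_n})\chi(c_{i\Delta_n},G_l)$ have conditional second moments at most $\phi_n$.

The first average in (6.5) equals $\Phi(c_{i\Delta_n})+\Phi'(c_{i\Delta_n})(\bar c_i-c_{i\Delta_n})$, up to an error $KO_i^2$ and an error with conditional mean at most $K\Delta_n^v$. Both $\sqrt k\,O_i$ and $\sqrt k|\Psi_i-\Phi(c_{i\Delta_n})|$ are bounded in conditional $L^1$. A Taylor expansion of $\Phi^{-1}$ therefore gives (i). ∎

We now transfer these estimates to the jump times. From here on, sums over $(S,e)$ run over the atoms of $\mu$ with $S\le t$. Let $\psi\ge0$ be a function on $E$, and let $\Xi\ge0$ be a process. The compensation formula gives
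$$\mathbb E\sum\psi(e)\Xi_S=\lambda(\psi)\int_0^t\mathbb E\,\Xi_s\,ds\qquad\text{if $\Xi$ is predictable},\tag{6.6}$$
$$\mathbb E\sum\psi(e)\Xi_S\le at\lambda(\psi)\qquad\text{if $\mathbb E(\Xi_S\mid\mathcal F_S)\le a$ for all finite stopping times $S$}.\tag{6.7}$$

Set $\hat c_S^-=\hat c_{i(S)-k-1}$ and $\hat c_S^+=\hat c_{i(S)}$, and define
$$\mathcal E_S=\big(|\hat c_S^--c_{S-}|+|\hat c_S^+-c_S|\big)1_{\{i(S)>k\}},\qquad \zeta_S=\Delta^n_{i(S)}X-\Delta X_S .$$
Let $N_S'$ be the number of visible jumps in $I_{i(S)}$ at times other than $S$.

Each of $\mathcal E_S$, $|\zeta_S|$ and $N_S'$ is bounded by the sum of two parts. One depends on the path strictly before $S$ and is predictable, so (6.6) applies. The other concerns the path after $S$, and (6.7) applies. Using Lemma 6.2 and (6.1)–(6.3), we get
$$\mathbb E\sum\psi(e)\Big(\sqrt k\,\mathcal E_S+\frac{|\zeta_S|}{\sqrt{\Delta_n}}+\sqrt k\,N_S'\Big)\le K\lambda(\psi).\tag{6.8}$$
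Under the hypotheses of Lemma 6.2(iii), we get in the same way
$$\mathbb E\sum\psi(e)\big(\sqrt k\,\mathcal E_S\big)^a\le K\lambda(\psi).\tag{6.9}$$

Given $m>0$, call an atom *big* if $\gamma(e)>1/m$, and *small* otherwise. There are finitely many big atoms in $[0,t]$. We put
$$\eta_m=\int_{\{\gamma\le1/m\}}(\gamma^r+\gamma^{r'}\hat\gamma)\,d\lambda,$$
which tends to $0$ as $m\to\infty$.

### 6.3. The stable convergence of the local estimators

**Proposition 6.3.** *Let $S_1<S_2<\cdots$ be the times of the big atoms, and let $\hat c_S^\pm(w)$ be $\hat c_S^\pm$ computed with $wk$ in place of $k$. Jointly in the signs and in finitely many $j$ and $w$, the variables $\sqrt k(\hat c_{S_j}^\pm(w)-c_{S_j\pm})$ converge stably in law to the $\kappa_j^\pm(w)$ associated with these times.*

*Proof.* *Step 1.* Suppose that $\beta>0$. For finite stopping times $\tau$,
$$\mathbb E\Big(\sup_{s'<s}\big|c_{\tau+s'}-c_\tau-\tilde\sigma_\tau\cdot(\mathbf W_{\tau+s'}-\mathbf W_\tau)\big|\Bigm|\mathcal F_\tau\Big)\le\sqrt s\,\Big(\phi(s)+K\,\mathbb E\Big(\sup_{s'<s}|\tilde\sigma_{\tau+s'}-\tilde\sigma_\tau|^2\Bigm|\mathcal F_\tau\Big)^{1/2}\Big),\tag{6.10}$$
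where $\phi(s)\to0$ as $s\to0$. To see this, fix $\kappa>0$. Bound the jumps with $\tilde\gamma\le\kappa$ in $L^2$, and bound the other jumps and the drift in $L^1$. Then let $\kappa\to0$.

To the right of $S_j$ we use (6.10) with $\tau=S_j$. To the left we use it, for each nonrandom time $s$, on the interval from $(i(s)-wk-1)\Delta_n$ to $s$, and then apply (6.6). In both cases the oscillation of $\tilde\sigma$ tends to $0$ boundedly, since $\tilde\sigma$ is càdlàg.

Lemma 6.2(i) is transferred to $S_j$ by (6.6) and (6.7). We obtain
$$\sqrt k\big(\hat c_{S_j}^\pm(w)-c_{S_j\pm}\big)=\frac1w\Big(Z_j^\pm(w,y_n)+\beta\,\tilde\sigma_{S_j\pm}\cdot H_j^\pm(w)\Big)+o_{\mathbb P}(1),\tag{6.11}$$
where
$$Z_j^\pm(w,y)=\frac1{\sqrt k}\sum_{l=1}^{wk}\chi(y,G_{i(S_j)\pm l}),\qquad H_j^\pm(w)=h^{-3/2}\int_0^{wh}(\mathbf W_{S_j\pm s}-\mathbf W_{S_j})\,ds .$$
Here $y_n$ is the value of $c$ at the left end of the window, so $y_n\to c_{S_j\pm}$. If $\beta=0$, then (6.11) holds without its second term, by (6.2) in place of (6.10).

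*Step 2.* The big atoms are independent of $\mathbf W$. Conditionally on them, the windows are nonrandom, and they are disjoint for large $n$. The variable $H_j^\pm(w)$ equals a Riemann sum over its window, up to $o_{\mathbb P}(1)$. Since $\chi(y,\cdot)$ is even, $\chi(y,G_l)$ is uncorrelated with $\Delta_l^n\mathbf W$.

By Lindeberg's theorem, the $Z_j^\pm$ and $H_j^\pm$ converge in finite-dimensional law to Gaussian limits, which are independent across $j$, signs and the two types. For fixed $y$, the limit of $Z_j^\pm(\cdot,y)$ is a Brownian motion with variance $\Theta(y)$. The limit of $H_j^\pm$ is an integrated planar Brownian motion. We also have
$$\mathbb E\big(Z_j^\pm(w,y)-Z_j^\pm(w,y')\big)^2\le K(y-y')^2 ,$$
so the convergence holds in the space of continuous functions of $y\in[1/C,C]$.

*Step 3.* These variables depend only on the big atoms and on $\mathbf W$. To prove stability, it is therefore enough to test against a bounded function of the big atoms times a bounded Lipschitz function of $(\mathbf W_{t_1},\dots,\mathbf W_{t_d})$.

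Delete from $\mathbf W$ its increments over the windows. This changes each $\mathbf W_{t_l}$ by $O_{\mathbb P}(\sqrt h)$, and makes it conditionally independent of our variables. So the convergence is stable, with a limit independent of $\mathcal F$. We may then substitute $y_n$ and $\tilde\sigma_{S_j\pm}$ in (6.11). ∎

### 6.4. Proof of Theorem 3.1

*Step 1.* On $\Omega_n$ we have, for $s\le t$,
$$V(F,k)_s-U(F)_{\Delta_n[s/\Delta_n]}=\sum_{i(S)\le[s/\Delta_n]}D_S,$$
where
$$D_S=F(\Delta^n_{i(S)}X,\hat c_S^-,\hat c_S^+)\,1_{\{S\text{ is a leader},\ |\Delta^n_{i(S)}X|>u,\ i(S)>k\}}-F(\Delta X_S,c_{S-},c_S)\,1_{\{\Delta X_S\ne0\}}.$$

*Step 2 (big atoms).* If $\Delta X_S=0$, then $D_S=0$. Otherwise apply (6.8) with $\psi=1_{\{\gamma>1/m\}}$. With probability tending to one, $S$ is a leader, $|\Delta^n_{i(S)}X|>u$ and $i(S)>k$. Moreover, $\sqrt k\,\zeta_S=O_{\mathbb P}(\sqrt h)$ and $\sqrt k\,\mathcal E_S=O_{\mathbb P}(1)$. Since $\Delta X_S\in R$, Taylor's formula gives
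$$\sqrt k\,D_S=F_2'\sqrt k(\hat c_S^--c_{S-})+F_3'\sqrt k(\hat c_S^+-c_S)+o_{\mathbb P}(1).$$
These terms enter at the times $i(S)\Delta_n$, which converge to distinct limits and do not depend on $w$. By Proposition 6.3, the contribution of the big atoms converges stably, for the Skorokhod topology and jointly in $w$, to the corresponding part of $\mathcal U(w)$.

*Step 3 (small atoms).* Assume (F-$p,q$) and (3.5), and take $m>\Lambda/\varepsilon$. We prove that
$$\sqrt k\;\mathbb E\Big(1_{\Omega_n}\sum_{\text{small}}|D_S|\Big)\le K\eta_m.\tag{6.12}$$
Work on $\Omega_n$. Write $x=\Delta X_S$, assumed nonzero, and
$$J_S=|x|^p+|x|^q|\Delta c_S|\le K\gamma(e)^r .$$
There are four cases.

1. If $i(S)\le k$, then $|D_S|\le K\gamma(e)^r$. These atoms contribute at most $Kh\eta_m$ in expectation. Assume from now on that $i(S)>k$.
2. If the jump is not visible, then $|D_S|\le KJ_S1_{\{|x|\le2u\}}$.
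3. If the jump is visible but $S$ is not a leader, then $|D_S|\le K\gamma(e)^rN_S'$.
4. If $S$ is a leader, then
$$|D_S|\le K\gamma(e)^r\mathcal E_S+KJ_S\Big(1_{\{|x|\le2u\}}+\frac{|\zeta_S|}{|x|}\Big).$$

Only the last case needs justification. By (3.4) and (6.4), replacing $(\hat c_S^-,\hat c_S^+)$ by $(c_{S-},c_S)$ costs at most $K\gamma(e)^r\mathcal E_S$. It remains to bound
$$F(x+\zeta_S,c_{S-},c_S)1_{\{|x+\zeta_S|>u\}}-F(x,c_{S-},c_S).$$
By (3.3) and (6.4), this difference is always at most $KJ_S$ in absolute value. That suffices when $|x|\le2u$ or $|\zeta_S|>|x|/2$. In the remaining situation the indicator equals $1$, and the mean value theorem with (3.3) gives the bound $KJ_S|\zeta_S|/|x|$.

Now put $\psi=\gamma^r+\gamma^{r'}\hat\gamma$ and $u_*=u^{p-r}+u^{q-r'}$. By (b) and (d),
$$J_S\le Ku_*\psi(e)\quad\text{if }|x|\le2u,\qquad\quad \frac{J_S}{|x|}\le K\Big(1+\frac{u_*}u\Big)\psi(e)\quad\text{if }|x|>\iota u .$$
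Sum the four cases, using (6.8) and $\sqrt{\Delta_n}\le u$. The expectation in (6.12) is at most
$$K\big(h+k^{-1/2}+u_*+\sqrt{\Delta_n}\big)\eta_m .$$
By (6.1) and (3.5), this proves (6.12).

In the finite case the small atoms are simpler. If $F$ vanishes near $x=0$, then by (6.4) they contribute nothing on $\Omega_n$ for large $m$. If $\lambda(E)<\infty$, the probability that $[0,t]$ contains a small atom tends to $0$ as $m\to\infty$.

*Step 4.* By (3.4), the part of $\mathcal U(w)$ coming from the small atoms has a supremum over $[0,t]$ with expectation at most $K\eta_m$. In the finite case this part vanishes with probability tending to one as $m\to\infty$. Letting $n\to\infty$ and then $m\to\infty$ proves (i), by the usual approximation argument for stable convergence [8, Section 2.2].

For (ii), recall that $U(F,wk)_t=V(F,wk)_{t-wh}$. With probability tending to one, the interval $(t-wh-\Delta_n,t]$ contains no big atom. The small atoms in this interval contribute at most $Kh\eta_m\le K\eta_m/\sqrt k$ to $U(F)_t$, in expected absolute value. In the finite case they contribute nothing, with probability tending to one, once $m$ is large. So the same argument proves (ii). ∎

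### 6.5. Proof of Theorem 3.2

Work on $\Omega_n\cap\Omega_t^A$, where $V(F,k)$ is a sum over leaders.

*Step 1 (big atoms).* Let $S$ be a big atom with $\Delta X_S\ne0$. If $\Delta X_S\notin A$, then it lies in the interior of $A^c$, and the term vanishes with probability tending to one.

Otherwise $c_{S-}=c_S$. Differentiating the identities $F_2'(x,y,y)=F_3'(x,y,y)=0$ in $y$ gives $F_{22}''=F_{33}''=-F_{23}''$ on the diagonal. Expand $F$ in $(y,z)$ around $(\Delta^n_{i(S)}X,c_S,c_S)$, where $F$, $F_2'$ and $F_3'$ vanish. We get
$$kF(\Delta^n_{i(S)}X,\hat c_S^-,\hat c_S^+)=\tfrac12F_{22}''(\Delta X_S,c_S,c_S)\,k(\hat c_S^+-\hat c_S^-)^2+o_{\mathbb P}(1).$$
Proposition 6.3 now gives the convergence of the contribution of the big atoms.

*Step 2 (small atoms).* The finite case is treated as before. Otherwise take $m>\Lambda/\varepsilon$. A small leader $S$ has $\Delta X_S\in A\setminus\{0\}$, hence $\Delta c_S=0$. By (3.6) and (6.4), the small leaders contribute at most $KY_m$ to $k\sup_{s\le t}|V(F,k)_s|$, where
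$$Y_m=\sum_{\text{small}}\gamma(e)^q\,k\,\mathcal E_S^2 .$$
The function $y\mapsto y^{r/q}$ is subadditive. So (6.9) with $a=2r/q$ gives
$$\mathbb E\,Y_m^{r/q}\le\mathbb E\sum_{\text{small}}\gamma(e)^r\big(\sqrt k\,\mathcal E_S\big)^{2r/q}\le K\eta_m .$$
By (3.6), $|F_{22}''(x,y,y)|\le K|x|^q$ for small $x$ and $y\in[1/C,C]$. So the small atoms are also negligible in $\overline{\mathcal U}(w)$. We conclude as in Step 4 of Section 6.4. ∎

### 6.6. Proof of Theorem 3.3

*Proof of (i).* The sequences in (3.2) and (3.5) are bounded. Take $m=1/C$, so that every atom is small, and take $\varepsilon>\Lambda C$. The constants in Lemma 6.1, Lemma 6.2(ii), (6.8) and (6.12) depend only on the class, on $F$ and on the tuning parameters. Therefore (6.12), the boundary estimate in Step 4 of Section 6.4, and $\mathbb P(\Omega_n^c)\le K\Delta_n$ give the claim by Markov's inequality.

*Proof of (ii).* For each rate $a$ that occurs in $a_n'$, we construct two models in $\mathcal P(C)$ with three properties:

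- $U(F)_1=0$ in the first model;
- $|U(F)_1|\ge a/K$ with probability at least $1/2$ in the second model;
- the laws of the observations are within $1/4$ in total variation.

Then, for any estimator, the probabilities of an error of at least $a/(2K)$ in the two models add up to at least $1/4$. This proves (ii).

Below, $\ell=\Delta_n^{-r/2}$, and $T$ is the first jump time of a rate-one Poisson process independent of the other driving terms. Note that $\mathbb P(T\le1)>1/2$.

*Step 1 (the rate $\Delta_n^{v/(1+2v)}$).* In both models let $X_s=\int_0^s\sqrt c\,dW+1_{\{s\ge T\}}$. In the first, take $c\equiv1$. In the second, with $h_0=\Delta_n^{1/(1+2v)}$ and a small $\kappa>0$, take
$$c_s=1+\kappa\big(h_0^v-(s-T)^v\big)^+\quad\text{for }s\ge T,\qquad c_s=1\quad\text{for }s<T.$$
Both models belong to $\mathcal P(C)$. For $F=|x|^q(z-y)$, the second has $U(F)_1=\kappa h_0^v$ on $\{T\le1\}$.

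Given $T$, the increments are independent and Gaussian, with the same means in both models. The Kullback–Leibler divergence is at most $K\kappa^2h_0^{2v}(h_0/\Delta_n+2)\le K\kappa^2$. Pinsker's inequality finishes this case.

*Step 2 (jumps that imitate variance).* Let $g(s)=(\exp(2\ell s)-1)/(2\ell)$, so that $g'=1+2\ell g$. Then $g(\Delta_n)=(1+\pi_n)\Delta_n$, with $\pi_n\sim\Delta_n^{1-r/2}$.

We build a process $Y$ on $[0,\Delta_n]$. It starts at $0$ and moves as a Brownian motion between the atoms of a Poisson measure of rate $\ell$. Each atom carries two independent marks: $e_1$ is standard exponential, and $e_2$ is uniform on $(0,1)$. At an atom at time $s$, put $x=Y_{s-}$ and $Q=\sqrt{x^2+2g(s)e_1}$, and set
$$Y_s=-\operatorname{sign}(x)\,Q\quad\text{if }e_2<\frac{Q-|x|}{2Q},\qquad Y_s=\operatorname{sign}(x)\,Q\quad\text{otherwise}.$$
For each value of $e_1$, the jump has mean zero.

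A jump that keeps the sign has size at most $\sqrt{2g(s)e_1}$. A jump that changes the sign has size at most $2Q$, and it requires $e_2<g(s)e_1/Q^2$. So all jumps are bounded by $\gamma=3\sqrt{\Delta_ne_1/e_2}$. Since $r<2$, we have $\int\gamma^rd\lambda\le K$.

We claim that $Y_{\Delta_n}$ is $\mathcal N(0,g(\Delta_n))$. Fix $\vartheta>0$, and let
$$\vartheta_s=\frac{\vartheta}{1+2\vartheta(\Delta_n-s)},\qquad f(s,x)=\sqrt{\vartheta_s/\vartheta}\,\exp(-\vartheta_sx^2).$$
The function $f$ solves the backward heat equation, and a jump multiplies $f(s,Y_s)$ by $\exp(-2g(s)\vartheta_se_1)$. Therefore
$$\frac d{ds}\log\mathbb Ef(s,Y_s)=-\ell\,\frac{2g(s)\vartheta_s}{1+2g(s)\vartheta_s}=-\frac12\,\frac d{ds}\log\big(1+2\vartheta(\Delta_n-s+g(s))\big).$$
Integrating gives $\mathbb E\exp(-\vartheta Y_{\Delta_n}^2)=(1+2\vartheta g(\Delta_n))^{-1/2}$. The law of $Y_{\Delta_n}$ is symmetric, so the claim follows.

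Concatenate independent copies of $Y$ over the intervals $I_i$. The resulting martingale has volatility $1$, but its sampled increments are i.i.d. $\mathcal N(0,(1+\pi_n)\Delta_n)$.

Finally, suppress all jumps for which $Q>1$, and call the result $\widetilde Y$. The jumps remain centered and are now bounded by $2$, so $\widetilde Y$ defines a model in $\mathcal P(C)$. By Markov's inequality, the suppression changes the path on $[0,1]$ with probability at most $K\ell\Delta_n\to0$.

*Step 3 (the rate $\Delta_n^{(p-r)/2}$).* Compare $X=\sqrt{1+\pi_n}\,W$ with $X=\widetilde Y$. The total variation distance tends to $0$.

Before suppression, an interval contains a jump of size at least $\sqrt{\Delta_n}$ if its first atom lies in its second half, with $e_1\ge3$ and $|x|\le\sqrt{\Delta_n}$. These events are independent across intervals, and each has probability at least $\ell\Delta_n/K$. Hence, with probability tending to one,
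$$\sum_{s\le1}|\Delta\widetilde Y_s|^p\ge\ell\Delta_n^{p/2}/K=\Delta_n^{(p-r)/2}/K .$$

*Step 4 (the rate $\Delta_n^{1-r/2}$).* In both models, $X$ has a unit jump at $T$. In the first, $c\equiv1$, and the jumps of Step 2 are switched on from the first grid point after $T$. In the second there are no other jumps, and $c_s=1+\pi_n1_{\{s\ge T\}}$.

For $F=|x|^q(z-y)$, the first model has $U(F)_1=0$, and the second has $U(F)_1=\pi_n1_{\{T\le1\}}$. Given $T$, and apart from the suppression, the laws differ only in the increment containing $T$. So the total variation distance is at most $K\pi_n\to0$.

*Step 5 (the rate $\Delta_n^{(q-r')/2}$).* If $r>1$, then $(q-r')/2\ge r\bar v/2\ge v/(1+2v)$, and Step 1 suffices. So let $r\le1$.

Put $\eta=\Delta_n^{(r-r')/2}$. Then $\ell\eta^2\le\ell\eta^{1/\bar v}\le1$, because $r-r'\ge r\bar v$. Let $M$ be a compound Poisson process, independent of $W$, with jumps $+\eta$ and $-\eta$, each at rate $\ell$. Set $c=2+\tanh M$. Condition (c) follows from the Burkholder–Davis–Gundy inequality with exponent $1/\bar v$ and the boundedness of $c$. Doob's inequality gives $\mathbb P(\sup_{s\le1}|M_s|\le4)\ge7/8$.

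In the first model, $X=\int\sqrt c\,dW$. The second model has the same continuous part, with added jumps. At each upward jump time $S$ of $M$, put $x=X_{S-}-X_{(i(S)-1)\Delta_n}$. If $|x|\le\sqrt{\Delta_n}$, let $X$ jump by $-2x$.

Given $M$, this reflection preserves the centered Gaussian law of the current increment. So the observations have the same law in both models.

The second model belongs to $\mathcal P(C)$, with $\gamma=2\sqrt{\Delta_n}$ and $\hat\gamma=\eta$. Indeed,
$$\int\gamma^rd\lambda=2^r,\qquad \int\gamma^{r'}\hat\gamma\,d\lambda=2^{r'},\qquad |b|\le2\ell\sqrt{\Delta_n}\le2 .$$

With probability tending to one, at least $\ell/4$ intervals in $[0,1]$ have an upward jump of $M$ in their second half. Given $M$, at the first such jump in each of these intervals, the event $\sqrt{\Delta_n}/2\le|x|\le\sqrt{\Delta_n}$ has probability at least $1/K$. These events are conditionally independent.

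For $F=|x|^q(z-y)$, all terms of $U(F)_1$ are nonnegative. Hence, on $\{\sup_{s\le1}|M_s|\le4\}$ and outside an event of vanishing probability,
$$U(F)_1\ge\ell\,\eta\,\Delta_n^{q/2}/K=\Delta_n^{(q-r')/2}/K .\qquad∎$$

### 6.7. Proof of the results on the tests

**Lemma 6.4.** *For every big atom $S$, we have $\widehat\Sigma^\pm_{i(S)}\to\Sigma_{S\pm}$ in probability.*

*Proof.* If $\beta=0$, put $\tilde\sigma=0$. Let $O_i'$ be the oscillation of $(c,\tilde\sigma)$ over $[i\Delta_n,i\Delta_n+(L+1)h]$, and let $Y_i=\sqrt k(\hat c_{i+k}-\hat c_i)$.

Lemma 6.2(iii) with $a=2$ gives $\mathbb E_iY_i^2\le K$. It also upgrades Lemma 6.2(i) to convergence in conditional $L^1$. By (6.2) and (6.10), $Y_i$ equals
$$Z_{i+k}(c_{i\Delta_n})-Z_i(c_{i\Delta_n})+\beta\,\tilde\sigma_{i\Delta_n}\cdot h^{-3/2}\int_0^h\big(\mathbf W_{i\Delta_n+h+s}-\mathbf W_{i\Delta_n+s}\big)\,ds,$$
up to an error whose conditional mean is at most $\phi_n+K(\mathbb E_iO_i''^2)^{1/2}$. Here $O_i''$ is the oscillation of $\tilde\sigma$ over the two blocks involved.

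Given $\mathcal F_{i\Delta_n}$, the displayed variable is bounded in $L^2$. It is asymptotically $\mathcal N(0,2\Sigma_{i\Delta_n}^2)$, uniformly over the bounded parameters $(c_{i\Delta_n},\tilde\sigma_{i\Delta_n})$. So $\mathbb E_i|Y_i|$ equals $2\Sigma_{i\Delta_n}/\sqrt\pi$, up to an error of the same form.

The variables $|Y_{i+lk}|-\mathbb E_{i+lk}|Y_{i+lk}|$ are martingale differences along even $l$, and also along odd $l$. Their average over $0\le l<L$ is therefore $O(L^{-1/2})$ in conditional $L^2$. Altogether,
$$\mathbb E_i|\widehat\Sigma_i^+-\Sigma_{i\Delta_n}|\le\phi_n+K(\mathbb E_iO_i'^2)^{1/2}.$$

For the right side of $S$, take $i=i(S)$ and use right continuity. For the left side, take $i=i(s)-(L+1)k-1$ for each nonrandom $s$, and use the existence of left limits together with (6.6). ∎

*Proof of Theorem 4.1.* Work first on $\Omega_t^d$. For each big atom with $\Delta X_S\ne0$, the denominator in $\mathcal T_n$ converges to $\Sigma_{S-}^2+\Sigma_S^2$. This follows from Lemma 6.4 and $\Sigma^2\ge\Theta(c)$.

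For the small atoms, note that $\Theta(y)\ge2y^2$. For $y_0\in[1/C,C]$ and $y,z>0$,
$$\frac{(y-z)^2}{y^2+z^2}\le K\big((y-y_0)^2+(z-y_0)^2\big).$$
So Step 2 of Section 6.5, with $q=2$, shows that the small atoms are negligible.

By Proposition 6.3, $\mathcal T_n$ converges stably on $\Omega_t^d$ to
$$\mathcal T=\sum_{T_j\le t}(\Delta X_{T_j})^2\mathcal N_j^2,$$
where the $\mathcal N_j$ are independent standard normal variables, independent of $\mathcal F$.

By (6.4), the small leaders have total weight at most $\Lambda^2\sum_{\text{small}}\gamma(e)^2$ on $\Omega_n$, while the weights of the big leaders converge. So the simulated law converges weakly, in probability, to the $\mathcal F$-conditional law of $\mathcal T$.

When $X$ has a jump in $(0,t]$, this law has a continuous distribution function that is strictly increasing on $(0,\infty)$. Hence $z_n$ converges in probability to its $(1-\alpha)$-quantile. Stable convergence then gives the level.

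On $\Omega_t^j$, the sequence $z_n$ is still tight, and all terms of $\mathcal T_n$ are nonnegative. Any common jump is a big atom for $m$ large. By Lemma 6.4, its term divided by $k$ has a positive limit. So $\mathcal T_n\to\infty$ in probability, and the power tends to $1$. ∎

*Proof of Theorem 4.2.* By Lemma 6.4, the terms of $\widehat B_n$ coming from big atoms converge to the corresponding terms of the conditional variance of $\mathcal U(1)_t$.

In the finite case the small atoms are treated as in Section 6.4. Otherwise, on $\Omega_n$, the square root of the sum of the remaining terms is at most
$$K\sum_{\text{small}}\gamma(e)^r\big(\widehat\Sigma^-_{i(S)}+\widehat\Sigma^+_{i(S)}\big),$$
where only atoms with $i(S)>(L+1)k$ are included. Since $\mathbb E_i\widehat\Sigma_i^+\le K$, (6.6) and (6.7) bound its expectation by $K\eta_m$.

Thus $\widehat B_n$ converges in probability to the conditional variance of $\mathcal U(1)_t$. The result follows from Theorem 3.1(ii). ∎
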